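# Stationary MOMDPs: No Smooth Curvature, and Few α-Vectors under Time-Varying Reward Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive management problems with finitely many candidate models are stationary mixed observability Markov decision processes (MOMDPs). Their solvers usually store the value function as a set of α-vectors. We study how large this set must be.

First, for every discounted stationary MOMDP, the optimal value function along any segment of beliefs is an affine function plus a countable sum of kinks. It is therefore affine on every segment where it has a bounded second derivative.

Second, suppose the rewards are known in advance but carry noise of bounded density, drawn independently for each period. For any fixed transition and observation matrices, the expected number of α-vectors of the exact value function is then polynomial in the horizon. In the discounted problem, almost surely, polylog$(1/\varepsilon)$ α-vectors give accuracy $\varepsilon$ on the whole belief space. The degrees depend on the numbers of models and of distinct one-step likelihoods.

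Examples show that these bounds can fail if the perturbation is constant in time, if it decays exponentially, or if the hidden model drifts at an arbitrarily small rate.

## Introduction

A manager who does not know which of $k$ models governs an ecosystem must act and learn at the same time. When the true model never changes, this problem is a stationary MOMDP (Chadès et al. 2012). The number of α-vectors in its value function governs the cost of exact solvers (Cassandra, Littman, and Zhang 1997). It also measures how complicated the resulting advice is (Dujardin, Dietterich, and Chadès 2015).

Péron et al. (2017) used stationarity to build a lower bound, $Init$, from the policies that are optimal for the individual models. Under two assumptions, they proved that $Init$ is tangent to the optimal value function at the corners of the belief space. They asked whether the error near the corners could be controlled, perhaps through a bound on the second derivative, so that solvers could store less. This raises a broader question: how much simpler does stationarity make the value function?

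The classical bounds ignore stationarity. Counting policy trees gives a doubly exponential bound in the horizon (Smallwood and Sondik 1973). Convexity gives $O(\varepsilon^{-(k-1)/2})$ α-vectors for accuracy $\varepsilon$ (Dudley 1974; Bronshtein and Ivanov 1975). Work on static hidden models exploits the simpler belief update to plan from a given prior (Chatterjee et al. 2020; Chen et al. 2024; Bordais and Raskin 2026). In particular, it is well known that the order of the evidence is irrelevant, so one prior leads to only polynomially many beliefs. This alone does not limit the number of α-vectors, which must serve all priors.

We prove three theorems.

1. The value function of a discounted stationary MOMDP has no smooth curvature (Theorem 1). No genericity assumption is needed. A bound on the second derivative can hold only where the function is already affine.
2. If rewards carry independent noise of bounded density in each period, the expected number of α-vectors is polynomial in the number of distinct belief updates, the horizon and the density bound, for fixed $k$, states and actions (Theorem 2). For fixed stationary dynamics, this gives a polynomial bound in the horizon and a polylogarithmic bound in $1/\varepsilon$. One random price per period is enough noise.
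3. There are stationary instances that need $\varepsilon^{-\Omega(k)}$ α-vectors, and they still do after any small constant perturbation of the rewards, plus any exponentially decaying one (Theorem 3). Noise that decays subexponentially brings the number down to $\varepsilon^{-o(1)}$ almost surely.

Theorem 2 is a smoothed analysis in the sense of Spielman and Teng (2004). The closest results we know bound the number of Pareto optima of integer programs (Beier and Vöcking 2004; Moitra and O'Donnell 2011) and the number of linear regions of ReLU networks (Hanin and Rolnick 2019). They give each variable or neuron its own random coefficient. Here, all decisions of one period may share a single random number. We also borrow the layer-by-layer counting of regions used for neural networks (Montúfar et al. 2014). Theorem 3 uses the folding construction of Telgarsky (2016) and Yarotsky (2017). Balaji et al. (2019) showed that value iteration can simulate such computations.

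The next section fixes the model. We then recall exact value iteration and prove Theorems 1 and 2. Three constructed case studies, including Theorem 3, show why the assumptions are needed. We close with a summary and a discussion.

## Mixed observability Markov decision process

A MOMDP (Ong et al. 2010) has finite sets of observed states $X$, hidden states $Y$, actions $A$ and observations $O$, with transition functions $T_x,T_y$ and observation function $Z$. We call the elements of $Y$ models and put $k=|Y|\ge2$. For each $(x,a,x',o)$, define the nonnegative $k\times k$ *one-step matrix*

$$M_{x,a,x',o}(y',y)=T_x(x,y,a,x')\,T_y(x,y,a,x',y')\,Z(a,x',y',o).$$

For a nonnegative vector $u$, write $|u|=\sum_yu(y)$. A belief is such a vector with $|u|=1$. From belief $b$, the outcome $(x',o)$ has probability $|M_{x,a,x',o}b|$, and the next belief is proportional to $M_{x,a,x',o}b$.

The reward in period $t$ is a vector $r_t(x,a)\in[0,1]^Y$. The manager knows the whole sequence from the start. Constant rewards, as in Péron et al. (2017), are a special case.

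We consider either a finite horizon $n$ with $\gamma\le1$, or an infinite horizon with $\gamma<1$. Put $H=n$ in the first case and $H=1/(1-\gamma)$ in the second. The α-vector of a policy lists its values in the $k$ models, and lies in $[0,H]^Y$.

We extend value functions to all nonnegative $u$ by positive homogeneity. Bellman's equation then reads

$$Q_t(x,u,a)=r_t(x,a)\cdot u+\gamma\sum_{x',o}V_{t+1}(x',M_{x,a,x',o}u),\qquad V_t(x,u)=\max_aQ_t(x,u,a).\tag{1}$$

These functions are convex and $H$-Lipschitz in $u$ for the $\ell_1$ norm. We write $V_t^*$ for the infinite-horizon optimal value from period $t$.

Let $N(\varepsilon)$ be the least integer such that, for each $x$, some set $\Gamma$ of at most $N(\varepsilon)$ vectors satisfies

$$V_0^*(x,b)-\varepsilon\le\max_{\alpha\in\Gamma}\alpha\cdot b\le V_0^*(x,b)\quad\text{for all beliefs }b.$$

### Stationary MOMDPs

The MOMDP is *stationary* if $T_y(x,y,a,x',y')=1_{y'=y}$. The word refers to the hidden model and not to the rewards. In this case every one-step matrix is diagonal, and its diagonal is the likelihood vector of the outcome.

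## Proposed approach

### Property of stationary MOMDPs

Let $\mathcal D_t$ be the set of nonzero products of $t$ one-step matrices, with $\mathcal D_0=\{I\}$. We identify matrices that differ by a positive factor, and fix a representative of each class. Then

$$G_n=|\mathcal D_0\cup\dots\cup\mathcal D_n|$$

bounds the number of distinct belief updates over at most $n$ periods.

In general, $G_n$ can grow exponentially. In a stationary MOMDP, let $d$ be the number of nonconstant likelihood vectors, up to scaling, so that $d\le|X|^2|A||O|$. Diagonal matrices commute, so

$$G_n\le(n+1)^d.\tag{2}$$

### Algorithm

Algorithm 1 is exact value iteration with incremental pruning (Cassandra, Littman, and Zhang 1997). The operation $Prune$ removes duplicates and every vector that is not strictly best at some belief. It solves one linear program in $O(k)$ variables per vector.

**Algorithm 1** Exact value iteration

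**Input:** a MOMDP, a number of backups $n$, terminal sets $\Gamma_{n,x}$

1. **for** $t=n-1,\dots,0$ and $x\in X$ **do**
2. $\quad$ **for** $a\in A$ **do**
3. $\qquad\Lambda_a\leftarrow\{r_t(x,a)\}$
4. $\qquad$ **for** $(x',o)\in X\times O$ **do**
5. $\qquad\quad\Lambda_a\leftarrow Prune\{\alpha+\gamma M_{x,a,x',o}^{\top}\alpha':\alpha\in\Lambda_a,\ \alpha'\in\Gamma_{t+1,x'}\}$
6. $\quad\Gamma_{t,x}\leftarrow Prune(\bigcup_a\Lambda_a)$

The functions $V_t(x,u)=\max_{\alpha\in\Gamma_{t,x}}\alpha\cdot u$ satisfy (1). We allow two terminal functions.

- $V_n=0$. This solves the problem with horizon $n$.
- $V_n=Init_n$, in the discounted stationary case. Following Péron et al. (2017), $\Gamma_{n,x}$ contains, for each model $y$, the α-vector of a policy that is optimal for $y$ from period $n$ onward.

In both cases $V_n(x,\cdot)$ is a maximum of at most $k$ linear functions, and it does not depend on $r_0,\dots,r_{n-1}$.

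### Theoretical results

Our first result describes the shape of the value function. It holds for arbitrary rewards, constant or not.

**Theorem 1.** *Consider a stationary MOMDP with $\gamma<1$. Fix $x_0\in X$ and beliefs $b_0,b_1$, and put $f(s)=V_0^*(x_0,(1-s)b_0+sb_1)$. There are an affine function $\ell$, at most countably many points $s_i\in(0,1)$, and weights $c_i>0$ with finite sum, such that*

$$f(s)=\ell(s)+\sum_ic_i|s-s_i|\qquad(0\le s\le1).$$

*Proof.* For a convex Lipschitz function $g$ on $[0,1]$, the distributional second derivative is a finite positive measure on $(0,1)$. Let $\mu[g]$ be its non-atomic part. The map $\mu$ is additive and positively homogeneous, and $\mu[g]$ has mass at most $2\,\mathrm{Lip}(g)$. We must show that $\mu[f]=0$.

(a) *If $g\ge\tilde g$, then $\mu[g]$ and $\mu[\tilde g]$ agree on $\{g=\tilde g\}$.* Outside a countable set, both functions are differentiable. At the remaining contact points, $g-\tilde g$ has a minimum, so $(g-\tilde g)'=0$. The function $(g-\tilde g)'$ has bounded variation. The non-atomic part of the derivative of a function of bounded variation vanishes on each of its level sets (Ambrosio, Fusco, and Pallara 2000, Proposition 3.92). This proves the claim.

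(b) *Follow an optimal policy.* Put $u(s)=(1-s)b_0+sb_1$, and break ties between actions in a fixed order. A history $h$ of length $n$ has a last state $x_h$ and a product $M_h$ of one-step matrices. Let $1_h(s)$ indicate that every action in $h$ is the one selected in (1) when the prior is $u(s)$. This is a Borel function of $s$. The probabilities of these histories sum to one:

$$\sum_h1_h(s)\,|M_hu(s)|=1.\tag{3}$$

By (a), the measures associated with $V_t^*$ and with the action value of $a$ agree wherever $a$ is selected. Applying (1) $n$ times gives the identity of measures

$$\mu[f]=\gamma^n\sum_h1_h\cdot\mu\big[V_n^*(x_h,M_hu(\cdot))\big].$$

(c) *Merge histories.* Write each nonzero $M_h$ as $\lambda_hD$ with $D\in\mathcal D_n$. Let $m_{x,D}(s)$ be the sum of $\lambda_h1_h(s)$ over the histories with this $D$ and with $x_h=x$. By homogeneity and (3),

$$\mu[f]=\gamma^n\sum_{x,D}m_{x,D}\cdot\mu\big[V_n^*(x,Du(\cdot))\big],\qquad m_{x,D}(s)\,|Du(s)|\le1.\tag{4}$$

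(d) *Bound each term.* Put $z_D=|D(b_0+b_1)|$. Terms with $z_D=0$ vanish. The function $V_n^*(x,Du(\cdot))$ is $Hz_D$-Lipschitz, so its measure has mass at most $2Hz_D$.

Fix $\theta\in(0,1/2)$. For $s\in[\theta,1-\theta]$ we have $u(s)\ge\theta(b_0+b_1)$, and hence $m_{x,D}(s)\le1/(\theta z_D)$. Now (4) gives

$$\mu[f]([\theta,1-\theta])\le\frac{2H|X|}{\theta}\,\gamma^nG_n.$$

By (2), the right side tends to zero as $n\to\infty$. Since $\theta$ is arbitrary, $\mu[f]=0$. □

**Corollary 1.** *In a stationary MOMDP with $\gamma<1$:*

*(i) if $V_0^*(x,\cdot)$ is differentiable along an open segment of beliefs, it is affine on that segment;*

*(ii) at almost every belief, $V_0^*(x,\cdot)$ has a second-order expansion with zero Hessian.*

*Proof.* Each $s_i$ is a point of non-differentiability, which gives (i). For (ii), Alexandrov's theorem states that a convex function has a second-order expansion almost everywhere. The derivative of $f$ is a monotone jump function, so $f''=0$ almost everywhere. By Fubini's theorem, the diagonal entries of the Hessian, in any fixed basis, vanish almost everywhere. A positive semidefinite matrix with zero diagonal is zero. □

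This settles what a bound on the second derivative can offer. Take a segment that starts at a corner where $Init$ is tangent. If the second derivative is bounded along it, the value function equals its tangent there, and $Init$ is exactly optimal on the whole segment.

Part (ii) also has an economic reading. At almost every prior, a preliminary signal that moves the belief by at most $s$ is worth only $o(s^2)$. This is a dynamic counterpart of the observation of Radner and Stiglitz (1984) that a little information has no marginal value.

We now count the kinks. Their number can be large, as Theorem 3 will show, so we introduce noise.

**Assumption 1.** The rewards of different periods are independent random arrays. For all $t$, $x$, $a\ne a'$ and beliefs $b$, the variable $(r_t(x,a)-r_t(x,a'))\cdot b$ has a density bounded by $\varphi_t$.

The noise is drawn once, before planning. For example, start from any rewards in $[0,1-\sigma]$ and add an independent uniform variable on $[0,\sigma]$ for each action and period. Then $\varphi_t=1/\sigma$. It is also enough that different actions use different amounts of a resource whose unit price has a bounded density and is drawn independently each period. The transition and observation probabilities are never perturbed.

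Let $\mathcal N$ be the least number of disjoint open convex cells, with closures covering the belief space, such that all the functions

$$b\mapsto V_t(x,Db)\qquad(0\le t\le n,\ x\in X,\ D\in\mathcal D_t)$$

are linear on each cell. In particular, $|\Gamma_{0,x}|\le\mathcal N$ for every $x$.

**Theorem 2.** *Consider any MOMDP satisfying Assumption 1, and perform $n\ge1$ backups from either allowed terminal function. Put*

$$\Phi=\sum_{t<n}\varphi_t,\qquad w=|X|\,(|A|+k)^2\,G_n.$$

*For every integer $j\ge1$, with $J=j(k-1)$,*

$$\mathbb E[\mathcal N^j]\le e\,\big(2(1+H\Phi)\,w^{J+3}\big)^{J}.\tag{5}$$

Any one backup can multiply the number of cells by a large factor. The proof shows that, on a small region of priors, very few backups do so.

*Proof.* We use the fact that $\ell$ hyperplanes cut a convex set of dimension $k-1$ into at most $(\ell+1)^{k-1}$ cells.

(a) *A grid that is fine for all posteriors.* Put $m=\lceil2kH\Phi w^{J+1}\rceil$. For $b$ in the interior of the belief space, let $\beta_D(b)=Db/|Db|$. Cut this interior by the hyperplanes

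$$(Db)(y)=\frac im|Db|\qquad(D\in\mathcal D_0\cup\dots\cup\mathcal D_n,\ y\in Y,\ 1\le i<m),$$

omitting equations that hold identically. This gives at most $(kG_nm)^{k-1}$ convex cells, which we call boxes. They do not depend on the rewards. On a box, each coordinate of each $\beta_D$ varies by at most $1/m$. Thus $\beta_D$ varies by at most $k/m$ in the $\ell_1$ norm.

(b) *Critical periods are rare.* Fix a box $\Omega$ and a point $b_\Omega$ in it. Call period $t<n$ *critical* if, for some $x$, some $D\in\mathcal D_t$ and some $a\ne a'$,

$$\big|Q_t(x,\beta_D(b_\Omega),a)-Q_t(x,\beta_D(b_\Omega),a')\big|\le\frac{2Hk}{m}.\tag{6}$$

This event depends only on the rewards of periods $t$ and later. Condition on the rewards after period $t$. The difference in (6) is then $(r_t(x,a)-r_t(x,a'))\cdot\beta_D(b_\Omega)$ plus a constant. By Assumption 1, (6) has probability at most $4Hk\varphi_t/m$. There are at most $w/2$ choices of $(x,D,\{a,a'\})$, so

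$$\Pr(t\text{ is critical}\mid r_{t+1},r_{t+2},\dots)\le\frac{2wHk\varphi_t}{m}.\tag{7}$$

Each difference of action values is $2H$-Lipschitz. If $t$ is not critical, each therefore has constant sign over $\Omega$. In that case, for every $x$ and $D\in\mathcal D_t$, one action attains $V_t(x,Db)$ for all $b\in\Omega$.

(c) *Only critical periods create cells.* We subdivide $\Omega$ backward in time.

Each $V_n(x,Db)$ is a maximum of at most $k$ linear functions. Cutting along all their pairwise ties uses at most $w-1$ hyperplanes, and gives at most $w^{k-1}$ cells.

Suppose that all the functions for periods after $t$ are linear on each current cell. For $D\in\mathcal D_t$, the matrix $M_{x,a,x',o}D$ is zero or a multiple of an element of $\mathcal D_{t+1}$. By (1), every $Q_t(x,Db,a)$ is linear on each cell.

If $t$ is not critical, every $V_t(x,Db)$ is already linear on each cell. If $t$ is critical, cut each cell along the ties between its linear action values. There are at most $w-1$ such hyperplanes, so the number of cells grows by a factor of at most $w^{k-1}$.

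If $K_\Omega$ periods are critical, we end with at most $w^{(k-1)(1+K_\Omega)}$ cells in $\Omega$.

(d) *Take expectations.* Integrate over $r_0$, then $r_1$, and so on, using (7) each time. This gives

$$\mathbb E\big[w^{JK_\Omega}\big]\le\prod_{t<n}\Big(1+\frac{2w^{J+1}Hk\varphi_t}{m}\Big)\le\exp\Big(\frac{2w^{J+1}Hk\Phi}{m}\Big)\le e.$$

Minkowski's inequality, applied to the sum over boxes, yields $\mathbb E[\mathcal N^j]\le e\,(kG_nmw)^J$. Finally, $m\le2k(1+H\Phi)w^{J+1}$ and $k^2G_n\le w$. This proves (5). □

For a general MOMDP of fixed size with bounded $\varphi_t$, (5) gives $e^{O(n)}$ α-vectors. Stationarity gives much more.

**Corollary 2.** *Consider a stationary MOMDP satisfying Assumption 1.*

*(i) For fixed $k$ and $d$, the expected number of α-vectors at horizon $n$ is polynomial in $|X|,|A|,n$ and $\Phi$. The expected number of arithmetic operations of Algorithm 1 is polynomial in these quantities and $|O|$.*

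*(ii) Fix the transition and observation matrices and $\gamma<1$. If $\varphi_t$ grows at most polynomially, there is a constant $C$ such that, almost surely,*

$$N(\varepsilon)\le(\log(1/\varepsilon))^C\quad\text{for all sufficiently small }\varepsilon.$$

*If $\varphi_t=e^{o(t)}$, then $N(\varepsilon)=\varepsilon^{-o(1)}$ almost surely.*

*Proof.* (i) The first statement follows from (2) and (5).

For the second, let $\mathcal N_t$ be the quantity $\mathcal N$ for the problem that starts in period $t$. Every partial sum formed in line 5 is linear on the corresponding cells. Each pruned set therefore has at most $\mathcal N_t$ vectors. Before pruning, the sets in lines 5 and 6 have at most $\mathcal N_t\mathcal N_{t+1}$ and $|A|\mathcal N_t$ vectors.

A linear program with a fixed number of variables takes a number of operations linear in its number of constraints (Megiddo 1984). The total work is thus polynomial in the input size and the $\mathcal N_t$. The moments in (5) bound its expectation.

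(ii) With $V_n=0$ we have $V_0\le V_0^*\le V_0+H\gamma^n$. So $N(H\gamma^n)$ is at most the value of $\mathcal N$ for $n$ backups. By Markov's inequality and the Borel–Cantelli lemma, almost surely this value is at most $n^2$ times its expectation for all large $n$. By (2) and (5), that bound is $n^{O(1)}$ in the first case and $e^{o(n)}$ in the second. Take the least $n$ with $H\gamma^n\le\varepsilon$. □

Starting from $Init$ helps further when every action is informative. Put

$$\rho=\max_{x,a,\ y\ne z}\ \sum_{x',o}\sqrt{M_{x,a,x',o}(y,y)\,M_{x,a,x',o}(z,z)}.$$

Then $\rho<1$ exactly when any two models predict different outcome distributions for every state and action. The error estimate below is a standard Hellinger argument; Chen et al. (2024) use separation of models in a similar way.

**Corollary 3.** *Fix stationary transition and observation matrices with $\rho<1$. Suppose Assumption 1 holds with $\varphi_t\le\varphi$. For all $\gamma<1$ and $0<\varepsilon<1/2$, Algorithm 1 started from $Init$ reaches accuracy $\varepsilon$ on the whole belief space in $O(\log(H/\varepsilon))$ backups. In expectation, it returns*

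$$O\big((1+H\varphi)^{k-1}(\log(H/\varepsilon))^C\big)$$

*α-vectors per state. The constants depend only on the fixed matrices.*

*Proof.* Put $\Psi(u)=\sum_{y<z}\sqrt{u(y)u(z)}$. The policy that is optimal for the most likely model loses at most $H$ in each other model. Hence

$$0\le V_n^*(x,u)-Init_n(x,u)\le H\big(|u|-\max_yu(y)\big)\le H\Psi(u).$$

Also, $\sum_{x',o}\Psi(M_{x,a,x',o}u)\le\rho\Psi(u)$. Induction in (1) gives

$$0\le V_0^*(x,b)-V_0(x,b)\le H(\gamma\rho)^n\Psi(b)\le kH\rho^n.$$

Take the least $n\ge1$ for which this is at most $\varepsilon$, and apply (2) and (5) with $j=1$. □

## Case studies: why the assumptions are needed

In these examples we allow rewards outside $[0,1]$. A positive affine change restores that range and only rescales $\varepsilon$.

### A stationary problem with many α-vectors

Péron et al. (2017) suggest removing degeneracies by a small perturbation of the constant rewards. Such a perturbation cannot replace Assumption 1.

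**Theorem 3.** *For every $q\ge1$, there are a stationary MOMDP with $4q$ models, five observed states, two actions and $\gamma=1/2$, and a nonempty open set $\mathcal R$ of constant reward arrays, with the following property. Let $r\in\mathcal R$ and $0<\lambda<1$, and suppose $\|r_t-r\|_\infty=O(\lambda^t)$. Then*

$$N(\varepsilon)\ge\varepsilon^{-cq}\quad\text{for all sufficiently small }\varepsilon,$$

*where $c>0$ depends only on $\lambda$. This includes the case $r_t=r$.*

*Proof.* The models form $q$ groups of four, and every observation reveals the group. Each group has two models of type 1, with $p_y=1/2$, and two of type 2, with $p_y=1$. The two models of each type carry opposite signs $\sigma_y=\pm1$.

The states are $S,U,W,E,\bot$. Unassigned probability goes to the absorbing state $\bot$.

| State | Action 1 | Action 2 |
|---|---|---|
| $S$ | reward $0$; to $S,U,W$ with probabilities $\frac12,\frac14,\frac14$ | same as action 1 |
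| $U$ | reward $\sigma_y$; to $U$ with probability $p_y/2$ | reward $-\sigma_y$; to $W$ with probability $p_y/2$ |
| $W$ | reward $0$; to $U,W,E$ with probabilities $p_y/4,p_y/4,p_y/8$ | reward $-1$; same transitions |
| $E$ | reward $0$; to $E$ with probability $p_y/8$ | reward $-1$ for type 1 and $+1$ for type 2 |
| $\bot$ | reward $0$ | reward $-1$ |

Let $\mathcal R$ be a small neighborhood of these rewards. In steps (a) to (c), the rewards are a constant $r\in\mathcal R$ and we work within one group.

(a) *Cancel the perturbation by choosing the prior.* Consider the policy that tosses a fair coin at $U$ and uses action 1 elsewhere. Its value is linear in $u$, and is zero for the rewards in the table. Subtract this value from the optimal value. The difference satisfies (1), with each reward replaced by the advantage of the action over this policy.

Action 1 has advantage zero at $W$, $E$ and $\bot$, and it dominates action 2 at $W$ and $\bot$. At $U$, the two advantages are opposite vectors $\pm\xi$, with $\xi$ close to $(\sigma_y)$. At $E$, action 2 has an advantage $\zeta$ close to $-1$ on type 1 and $+1$ on type 2.

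We can therefore choose nonnegative vectors $u_1,u_2$, supported on types 1 and 2 respectively, with

$$\xi\cdot u_1=\xi\cdot u_2=0,\qquad\zeta\cdot u_1=-1,\qquad\zeta\cdot u_2=1.$$

Let $U(v),W(v),E(v)$ be the value differences at these three states for $u=vu_1+u_2$, where $v\ge0$. They are convex and nonnegative. Multiplication by $\mathrm{diag}(p_y)$ replaces $v$ by $v/2$. Thus

$$U(v)=\tfrac14\max\{U(v/2),W(v/2)\},$$

$$W(v)=\tfrac18\big(U(v/2)+W(v/2)\big)+\tfrac1{16}E(v/2),$$

$$E(v)=\max\{1-v,\tfrac1{16}E(v/2)\}.$$

The function $\Delta=U-W$ consequently satisfies

$$\Delta(v)=\tfrac18|\Delta(v/2)|-\tfrac1{16}E(v/2).\tag{8}$$

(b) *Find a folding map.* We have $0\le E\le1$, so $E(v)=1-v$ on $[0,3/4]$. On this interval, (8) has a unique bounded solution, by contraction. Substitution shows that it is $\Delta(v)=v/34-1/18$.

Put $z=\Delta/E$. On $[1/2,3/4]$, the function $z$ decreases from $-25/306$ to $-41/306$. For $v\ge1$ we have $E(v)=E(v/2)/16$, and (8) becomes

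$$z(v)=\tau(z(v/2)),\qquad\text{where }\tau(z)=2|z|-1.$$

Hence, for $v\in[1/2,3/4]$ and $j\ge1$,

$$\Delta(2^jv)=16^{-j}(1-v)\,\tau^j(z(v)).$$

(c) *Count the oscillations.* The iterate $\tau^j$ alternates between $+1$ and $-1$ at points spaced $2^{1-j}$ apart in $[-1,1]$. The range of $z$ on $[1/2,3/4]$ has length greater than $1/32$. For large $j$, there are therefore $L=2^{j-6}$ points $v_1<\dots<v_L\le2^j$ at which $\Delta$ alternates in sign and $|\Delta|\ge16^{-j}/4$.

Given three collinear points, define the *defect* of a function as the height of its chord above its value at the middle point. Defects are additive, and nonnegative for convex functions. At any three consecutive $v_i$, the defect of $U-W$ has absolute value at least $16^{-j}/2$. So the defect of $U+W$ is at least $16^{-j}/2$.

(d) *Return to the rewards $r_t$.* Choose an integer $K\ge1$ with $\lambda^K\le1/64$, and put $t=Kj$. The vectors used in (c) have $|u|=O(2^j)$. At these vectors, the values from period $t$ differ from the constant-reward values by $O(\lambda^t2^j)=O(32^{-j})$. For large $j$, each corresponding defect of $V_t^*(U,\cdot)+V_t^*(W,\cdot)$ is thus at least $16^{-j}/4$.

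Write $u^g$ for the restriction of $u$ to group $g$. Both actions at $S$ have the same transitions, so unrolling (1) gives

$$V_0^*(S,u)=F(u)+\frac{4^{-t}}2\sum_{g=1}^q\big(V_t^*(U,u^g)+V_t^*(W,u^g)\big),\tag{9}$$

with $F$ convex.

Form $L^q$ test vectors by choosing one of $v_1,\dots,v_L$ in each group. Suppose that the indices of two test vectors differ by at least two in some group. On the segment joining them, that group passes through three consecutive $v_i$. By (9), $V_0^*(S,\cdot)$ has a defect of at least $4^{-Kj}16^{-j}/8$ on this segment.

Now suppose one linear lower bound has error at most $\varepsilon|u|$ at both test vectors. Its error is convex and nonnegative, so it is $O(\varepsilon2^j)$ on the whole segment. The same bound then holds for every defect on the segment. For $\varepsilon_j=(64\cdot4^K)^{-j}$ and large $j$, this is a contradiction.

Each vector therefore serves at most $2^q$ test vectors, and $N(\varepsilon_j)\ge(L/2)^q=2^{(j-7)q}$. Since $N$ is monotone, the theorem holds with any positive $c<1/(2K+6)$. □

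### One hidden transition can create curvature

**Proposition 1.** *There is a discounted MOMDP with three models and constant rewards, whose only possible change of model is from 3 to 2, and whose value function is a nondegenerate parabola along some segment.*

*Proof.* There is an active state and an absorbing state with zero reward, and no other observation. Let $\gamma=3/4$.

Action 0 has zero reward and leaves the model unchanged. It keeps the process active with probabilities $(2/3,2/3,1/3)$ in the three models. Action 1 has reward $(1/2,-1/2,-1/4)$. It keeps the process active with probabilities $(2/3,2/3,1)$, and changes model 3 into model 2 with probability $2/3$.

Suppose the continuation has α-vector $\alpha(s)=(s,-s,-s^2)$. Preceding it with action 0 gives $\alpha(s/2)$, and preceding it with action 1 gives $\alpha((1+s)/2)$. A deterministic policy is a sequence of binary digits. By contraction, its α-vector is $\alpha(s)$, where $s$ is the number with those digits. The value at the active state is therefore

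$$\max_{0\le s\le1}\big[(b(1)-b(2))s-b(3)s^2\big]=\frac{(b(1)-b(2))^2}{4\,b(3)}$$

whenever $0<b(1)-b(2)<2b(3)$. Hold $b(3)$ fixed to obtain a parabola. □

### Guessing the model, with and without drift

Take two models and one observed state. In each period the manager guesses the model, and earns 1 if right and 0 if wrong. Actions affect neither the model nor the observations. Perturb the rewards by sufficiently small bounded noise satisfying Assumption 1, and let $\gamma>0$.

**Proposition 2.** *In this problem with horizon $n$:*

*(i) with a stationary model and $d\ge2$ suitably chosen observations, at least $\binom{n+d-2}{d-1}$ α-vectors are needed;*

*(ii) there are arbitrarily small $\delta>0$ such that, if the model flips with probability $\delta$ per period and each observation names it correctly with probability $2/3$, then almost surely at least $3^{\lfloor(n-1)/3\rfloor}$ α-vectors are needed.*

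*Proof.* The value is a sum, over periods and observation sequences, of maxima of two linear functions. Every kink of a summand is a kink of the sum. In period $t$, the best guess changes at some log-odds $\theta_t$. Small noise ensures that $|\theta_t|\le2\kappa$, where $\kappa=\log2$. By Assumption 1, $\theta_t$ has no atoms.

(i) Choose observations whose likelihood ratios are multiplicatively independent. The $\binom{n+d-2}{d-1}$ count vectors of $n-1$ observations pull $\theta_{n-1}$ back to distinct priors. Each gives a kink.

(ii) The log-odds update is

$$f_\pm(\ell)=\log\frac{(1-\delta)e^\ell+\delta}{\delta e^\ell+1-\delta}\pm\kappa.$$

As $\delta\to0$, the inverses converge locally uniformly to $\ell\mp\kappa$. For small $\delta$, each of the three words with two plus signs and one minus sign pulls $[0,2\kappa]$ back into $[-2\kappa,2\kappa]$. The opposite words do the same for $[-2\kappa,0]$. Hence at least $3^j$ words of length $3j$ pull $\theta_{3j}$ back to a prior.

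It remains to show that these priors are distinct. Take $\delta$ transcendental. In terms of odds, each word defines a Möbius map whose coefficients are polynomials in $\delta$ over the rationals. If two words of equal length defined the same map, they would do so for every $\delta\in(0,1/2)$. But for $\delta$ near $1/2$, the maps $f_+$ and $f_-$ are injective with disjoint images, so the composition determines the word.

Distinct Möbius maps agree at no more than two points. Since $\theta_{3j}$ has no atoms, the priors are almost surely distinct. □

## Results

Table 1 collects the bounds. Upper bounds hold for every instance of the stated kind, and lower bounds hold for the examples above.

**Table 1:** Number of α-vectors, for fixed transition and observation matrices.

| Hidden model | Rewards | Bound |
|---|---|---|
| Stationary | Assumption 1, bounded $\varphi_t$ | at most $n^{O(1)}$ in expectation; at most $(\log(1/\varepsilon))^{O(1)}$ almost surely |
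| Stationary | Assumption 1, $\varphi_t=e^{o(t)}$ | at most $\varepsilon^{-o(1)}$ almost surely |
| Stationary | small constant perturbation plus exponentially decaying noise | at least $\varepsilon^{-\Omega(k)}$ |
| Drifting | Assumption 1, bounded $\varphi_t$ | at most $e^{O(n)}$ in expectation; at least $e^{\Omega(n)}$ |

## Discussion

Péron et al. (2017) used the fact that, under stationarity, the corners of the belief space are absorbing. Our results use the fact that belief updates commute, which constrains the value function on the whole space. In the discounted problem, it forces all curvature into kinks. With independent reward noise, it also makes the exact finite-horizon solution polynomial in expected size. The second conclusion applies to a standard solver, with no change to the algorithm.

The bounds have limits. The degree in $n$ given by (5) is $O(dk^2)$. Proposition 2 shows that the degree must grow with $d$, but we have not determined its optimal dependence on $k$. The bounds are most informative when few kinds of outcome carry evidence about the model. They do not make large instances, such as the mosquito problem of Péron et al., tractable.

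The counting bounds also need noise that varies over time. Theorem 3 shows that this is unavoidable for a result covering all transition matrices. Its example uses models that share their dynamics and differ only in their rewards. We do not know whether $N(\varepsilon)$ is polylogarithmic for almost every stationary MOMDP with constant rewards when the transition probabilities are generic as well.
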